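\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,graphicx,enumerate}
\usepackage[margin=25.4mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\xiG}{\xi_{\mathrm G}}

\begin{document}

\title{Chatterjee's rank correlation under multivariate Student-$t$\\ and elliptical dependence}
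\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuchs \cite{F26} recently expressed Chatterjee's rank correlation $\xi$ of the bivariate Student-$t$ copula through hypergeometric functions and showed that it is monotone in both parameters. We extend this formula to any number of predictors. We prove that $\xi$ is a power series with positive coefficients in the squared multiple correlation, that it decreases strictly in the degrees of freedom in every dimension, and that it increases strictly with the number of predictors. We then drop the Student-$t$ assumption. For every elliptical family, in every dimension and without any condition on the radial distribution, $\xi$ is strictly increasing in the multiple correlation. We determine its exact supremum over all elliptical copulas and over all Gaussian scale mixtures. For bivariate elliptical copulas this yields the sharp inequality $\xi\le(1+3|\tau|)/4$, where $\tau$ is Kendall's tau. Finally, at any correlation in $(0,1)$ the Gaussian copula fails to minimize $\xi$ in each fixed dimension, although it does so in the limit of many predictors.
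\end{abstract}

\section{Introduction}\label{sec:intro}

Elliptical copulas, and Student-$t$ copulas in particular, are standard models for the joint behavior of many variables \cite{DM05,FKN90}. An elliptical copula for a predictor vector $\X=(X_1,\dots,X_d)$ and a response $Y$ is the copula of
\begin{equation}\label{eq:ell}
R\,\mathbf A\mathbf U,\qquad \mathbf A\mathbf A^{\mathsf T}=\begin{pmatrix}\Sigma_{\X}&\mathbf r\\ \mathbf r^{\mathsf T}&1\end{pmatrix},
\end{equation}
where $\mathbf U$ is uniform on the unit sphere of $\R^{d+1}$ and the radial variable $R>0$ is independent of $\mathbf U$. We assume that $\Sigma_\X$ is invertible and call $\rho=(\mathbf r^{\mathsf T}\Sigma_\X^{-1}\mathbf r)^{1/2}\in[0,1]$ the multiple correlation. For $d=1$ it is the absolute value of the usual correlation parameter. If $R\mathbf U$ is distributed as a standard normal vector times an independent positive factor, we speak of a Gaussian scale mixture. The factor $S^{-1/2}$ with $S\sim\chi^2_\nu$ gives the Student-$t$ copula with $\nu$ degrees of freedom.

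In such a model the predictors carry information on both the location and the scale of $Y$. Both kinds are registered by the dependence measure
\begin{equation}\label{eq:xi}
\xi(Y,\X)=\frac{\int_\R\Var(\PP(Y\ge y\mid\X))\dd\PP^Y(y)}{\int_\R\Var(\ind_{\{Y\ge y\}})\dd\PP^Y(y)}
\end{equation}
of Dette, Siburg and Stoimenov \cite{DSS13} and Chatterjee \cite{C21}, which Azadkia and Chatterjee \cite{AC21} extended to $d\ge2$ and applied to variable selection. Its extreme values $0$ and $1$ characterize independence and functional dependence of $Y$ on $\X$. For continuous margins it is determined by the copula.

For the Gaussian copula in any dimension, $\xi$ equals
\[
\xiG(\rho)=\frac3\pi\arcsin\Big(\frac{1+\rho^2}2\Big)-\frac12;
\]
see \cite{F24,AF22}. The work closest to ours is that of Fuchs \cite{F26} on the Student-$t$ copula with $d=1$. There, $\xi$ is written in terms of two ${}_4F_3$ series. It is shown to be strictly increasing and strictly convex in $\rho$, strictly decreasing in $\nu$, and to lie between $\xiG(\rho)$ and $\frac14+\frac3{\pi^2}(\arcsin\rho)^2$. Monotonicity of $\xi$ can also be obtained from dependence orders. Ansari and Rockel \cite{AR24} order bivariate elliptical families under a positive dependence condition, and Ansari and Fuchs \cite[Theorems 1.8 and 4.1]{AF25} characterize their conditional convex order for multivariate normal and Student-$t$ vectors. Siburg's results on volatility models \cite{S27} give the bound $\xi\le1/4$ when $\rho=0$.

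\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
\textbf{Class}&\textbf{In $\rho$}&\textbf{In $\nu$}&\textbf{Supremum at fixed $\rho$}&\textbf{Reference}\\
\midrule
Student-$t$, $d=1$&increasing, convex&decreasing&$\frac14+\frac3{\pi^2}(\arcsin\rho)^2$&\cite{F26}\\
Student-$t$, any $d$&positive series in $\rho^2$&decreasing&$1-\frac32\Psi_{d/2}(1-\rho^2)$&Section \ref{sec:t}\\
Gaussian scale mixtures, any $d$&increasing&&$\frac14+\frac3{2\pi}\arcsin(\rho^2)$&Section \ref{sec:ell}\\
Elliptical, any $d$&increasing&&$\frac14+\frac3{2\pi}\arcsin\rho$&Section \ref{sec:ell}\\
\bottomrule
\end{tabular}}
\caption{\small Behavior of $\xi$ in four classes of copulas. All monotonicity statements are strict, and $\Psi_m$ is defined in \eqref{eq:Psi}.}
\label{tab}
\end{table}

Our first result, Theorem \ref{thm:main}, evaluates $\xi$ for the Student-$t$ copula with any number of predictors and any correlation matrix. The main theorem of \cite{F26} is the case $d=1$. From this representation we deduce that all Taylor coefficients of $\xi$ in $\rho^2$ are positive, which strengthens the known convexity even for $d=1$. We also show that $\xi$ decreases strictly in $\nu$ for every $d$.

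We then turn to arbitrary radial distributions. Theorem \ref{thm:ellmon} shows that $\xi$ is strictly increasing in $\rho$ in every elliptical family. Neither this result nor the monotonicity in $\nu$ follows from the conditional convex order, because the corresponding order relations fail (Remarks \ref{rem:t} and \ref{rem:ell}). Theorem \ref{thm:upper} gives the exact suprema in the last two rows of Table \ref{tab}. Theorem \ref{thm:lower} shows that $\xiG(\rho)$ is not a lower bound for elliptical copulas, but becomes one as $d\to\infty$. We do not determine the infimum for fixed $d$.

Section \ref{sec:t} treats the Student-$t$ copula and Section \ref{sec:ell} general elliptical copulas. The proofs are collected in Sections \ref{sec:proof2} and \ref{sec:proof3}.

\section{Chatterjee's rank correlation for the multivariate Student-$t$ copula}\label{sec:t}

Let $(\X,Y)$ have continuous margins and the copula of \eqref{eq:ell}, and put $h=1-\rho^2$. The matrix $\mathbf A$ can be chosen block lower triangular with last row $(\rho,0,\dots,0,\sqrt h)$. Since $\xi$ depends only on the copula and is unchanged by invertible linear maps of $\X$, it suffices to study the canonical model
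\begin{equation}\label{eq:can}
(\X,Z)=R\mathbf U,\qquad Y=\rho X_1+\sqrt h\,Z .
\end{equation}
Throughout, $Y'$ is a copy of $Y$ that is independent of the remaining variables of the model. Our starting point is a variant of the description of $\xi$ by conditionally independent copies; cf.\ \cite{AC21,F24}.

\begin{proposition}[Representation as a probability]\label{prop:basic}
In model \eqref{eq:can}, let $\V$ be $\X$ or any random vector containing $\X$ such that the law of $Z$ given $\V$ is symmetric about $0$. Let $\widetilde Z$ be a conditionally independent copy of $Z$ given $\V$. Then
\begin{equation}\label{eq:basic}
\xi(Y,\V)=1-\tfrac32\,\PP\big(|Y'-\rho X_1|\le\sqrt h\,\max\{|Z|,|\widetilde Z|\}\big).
\end{equation}
\end{proposition}

In the rest of this section the copula is a Student-$t$ copula. We write $\xi_d(\nu,\rho)=\xi(Y,\X)$ and
\[
n=\nu+d,\qquad m=n/2 .
\]

\subsection{Explicit representations}

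Let $(a)_k$ be the rising factorial and ${}_pF_q$ the generalized hypergeometric function \cite{DLMF}. Let $B_\nu$ have the beta distribution $\beta(\nu/2,\nu/2)$, and put
\[
b_\nu(z)=\E[B_\nu^z]=\frac{\Gamma(\nu/2+z)\,\Gamma(\nu)}{\Gamma(\nu/2)\,\Gamma(\nu+z)},\qquad c_m=\frac{\Gamma(m+1/2)}{\sqrt\pi\,\Gamma(m)} .
\]
For $m\ge1/2$ and $t\in[0,1]$, define
\begin{equation}\label{eq:Psi}
\Psi_m(t)=\frac{c_m^2}{m}\int_0^t u^{-1/2}\,{}_2F_1\big(\tfrac12,1-m;m+1;1-u\big)\dd u,\qquad \Psi_\infty(t)=\frac1\pi\arccos(1-t).
\end{equation}
The function $\Psi_m(t)/(2\sqrt t)$, with $m=(\nu+1)/2$, already occurs in the bivariate proof in \cite{F26}.

\begin{theorem}[Beta mixture and hypergeometric representation]\label{thm:main}
Let $d\in\N$ and $\nu>0$.
\begin{enumerate}[(i)]
\item For all $\rho\in[0,1]$,
\begin{equation}\label{eq:mix}
\xi_d(\nu,\rho)=1-3\,\E\big[\Psi_{(\nu+d)/2}\big((1-\rho^2)B_\nu\big)\big].
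\end{equation}
In particular, $\xi_d$ is continuous on $(0,\infty)\times[0,1]$.
\item If $\nu\notin\{1/2,3/2,\dots\}$ and $\rho\in(0,1]$, then
\begin{align*}
\xi_d(\nu,\rho)=1&-a_{\nu,d}\,\sqrt h\;{}_4F_3\big(\tfrac12,\tfrac12,\tfrac{\nu+1}2,1-\tfrac n2;\ \tfrac32,\nu+\tfrac12,\tfrac32-n;\ h\big)\\
&-e_{\nu,d}\,h^{n}\;{}_4F_3\big(n,n,\tfrac{n+1}2,n+\tfrac\nu2;\ n+\tfrac12,n+1,n+\nu;\ h\big),
\end{align*}
where
\[
a_{\nu,d}=\frac{3\,b_\nu(1/2)}{\pi\,b_{n-1}(1/2)},\qquad
e_{\nu,d}=\frac{3\sin(\pi n/2)\,\Gamma(\frac{n+1}2)^2\,\Gamma(\frac12-n)}{n\,\pi^{5/2}}\;b_\nu(n).
\]
\end{enumerate}
\end{theorem}

By (i), the values excluded in (ii) are limits of the whole right-hand side. For $d=1$ we have $a_{\nu,1}=3/\pi$, and the duplication formula for $\Gamma$ turns (ii) into \cite[Theorem 2.2]{F26}. If $n$ is an even integer, then $e_{\nu,d}=0$ and the first series terminates, which gives the following formula.

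\begin{corollary}[Closed form for even $\nu+d$]\label{cor:even}
If $\nu+d=2k$ with $k\in\N$, then for all $\rho\in[0,1]$,
\[
\xi_d(\nu,\rho)=1-\frac{3}{\pi\,b_{2k-1}(1/2)}\sum_{j=0}^{k-1}\frac{(1/2)_j\,(1-k)_j}{(3/2-2k)_j\,j!}\;\frac{b_\nu(j+1/2)}{2j+1}\;(1-\rho^2)^{j+1/2}.
\]
\end{corollary}

\begin{example}[The case $\nu+d=4$]
We obtain
\begin{gather*}
\xi_2(2,\rho)=1-\frac{3(26-\rho^2)}{80}\sqrt{1-\rho^2},\qquad
\xi_3(1,\rho)=1-\frac{47-2\rho^2}{16\pi}\sqrt{1-\rho^2},
\end{gather*}
and we recover $\xi_1(3,\rho)=1-\frac{109-4\rho^2}{35\pi}\sqrt{1-\rho^2}$ from \cite{F26}. For instance, $\xi_2(2,0)=1/40$.
\end{example}

\subsection{Monotonicity in the parameters}

As a function of $\rho^2$, the coefficient turns out to be a probability generating function.

\begin{theorem}[Absolute monotonicity in the correlation]\label{thm:abs}
For all $d\in\N$ and $\nu>0$ there are numbers $\kappa_j>0$ with sum $1$ such that $\xi_d(\nu,\rho)=\sum_{j\ge0}\kappa_j\rho^{2j}$ on $[0,1]$. Hence all derivatives of $\xi_d(\nu,\rho)$ with respect to $\rho^2$, and with respect to $\rho$, are strictly positive on $(0,1)$.
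\end{theorem}

The degrees of freedom enter \eqref{eq:mix} twice, and with opposite effects. A larger $\nu$ concentrates $B_\nu$, which lowers $\xi$. It also raises the index of $\Psi$, which acts like an additional predictor. The first effect always prevails.

\begin{theorem}[Strict monotonicity in the degrees of freedom and the dimension]\label{thm:nu}
For every $\rho\in[0,1)$, the value $\xi_d(\nu,\rho)$ is strictly decreasing in $\nu\in(0,\infty)$ and strictly increasing in $d\in\N$.
\end{theorem}

That $\nu\mapsto\xi_1(\nu,\rho)$ is strictly decreasing is \cite[Theorem 2.8]{F26}. We prove all remaining assertions, by a different method.

\begin{remark}\label{rem:t}
\begin{enumerate}
\item For $\X=(\X',\X'')$, the conditional dependence coefficient of \cite{AC21} is
\[
T(Y,\X''\mid\X')=\frac{\xi(Y,\X)-\xi(Y,\X')}{1-\xi(Y,\X')}.
\]
Theorem \ref{thm:main} makes it explicit for Student-$t$ copulas. By Theorem \ref{thm:nu} it is positive even if $\X''$ leaves the multiple correlation unchanged.
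\item The conditional convex order of \cite{AF25} compares the variables $\PP(Y\ge y\mid\X)$ in convex order at corresponding quantiles $y$, so it also orders their essential suprema. By \eqref{eq:T} below, the essential supremum at the median is $\PP(T\le\rho/\sqrt h)$, where $T$ is a standard normal variable divided by an independent $\chi_{\nu+d}$ variable. For $\rho\in(0,1)$ this increases strictly in $\nu$, whereas $\xi$ decreases strictly. Two such models that differ only in $\nu$ are therefore incomparable.
\end{enumerate}
\end{remark}

\subsection{Limiting cases}

\begin{theorem}[Limits and sharp bounds]\label{thm:lim}
For $\rho\in[0,1)$,
\begin{gather*}
\lim_{\nu\to\infty}\xi_d(\nu,\rho)=\xiG(\rho),\qquad
\lim_{\nu\to0}\xi_d(\nu,\rho)=1-\tfrac32\Psi_{d/2}(h),\\
\lim_{d\to\infty}\xi_d(\nu,\rho)=1-\tfrac3\pi\,\E[\arccos(1-hB_\nu)].
\end{gather*}
Consequently, $\nu\mapsto\xi_d(\nu,\rho)$ is a bijection from $(0,\infty)$ onto $\big(\xiG(\rho),\,1-\tfrac32\Psi_{d/2}(h)\big)$.
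\end{theorem}

For two predictors the upper endpoint is $1-\frac34\sqrt{1-\rho^2}$. For $\nu=4$ and $\rho=0$ the third limit is $4/\pi-5/4$, the constant that Siburg \cite{S27} found as a bound for Gaussian volatility models with $t_4$ returns.

\section{General elliptical copulas}\label{sec:ell}

We now allow an arbitrary radial variable $R>0$ in \eqref{eq:can}. It need not have a density or any moments. We write $\xi_{d,R}(\rho)=\xi(Y,\X)$.

\begin{theorem}[Strict monotonicity in every elliptical family]\label{thm:ellmon}
For every $d\in\N$ and every $R$, the mapping $\rho\mapsto\xi_{d,R}(\rho)$ is strictly increasing on $[0,1]$.
\end{theorem}

The difficult case is $d=1$, where the margins of \eqref{eq:can} need not be unimodal.

\begin{remark}\label{rem:ell}
Elliptical families are in general not increasing in the conditional convex order. Let $d=1$, let $R$ be uniform on $\{1/2,1\}$, and let $\rho<1/2$. As $y\uparrow1$, the event $\{Y\ge y\}$ shrinks to the point $(X_1,Z)=(\rho,\sqrt h)$. The essential supremum of $\PP(Y\ge y\mid X_1)$ therefore tends to
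\[
\tfrac12\,\PP(R=1\mid X_1=\rho)=\tfrac12\Big(1+\sqrt{(1-\rho^2)/(\tfrac14-\rho^2)}\Big)^{-1},
\]
which is strictly decreasing in $\rho$.
\end{remark}

\begin{theorem}[Sharp upper bounds]\label{thm:upper}
For every $d\in\N$ and $\rho\in[0,1]$,
\[
\sup_R\xi_{d,R}(\rho)=\frac14+\frac3{2\pi}\arcsin\rho .
\]
The supremum over Gaussian scale mixtures equals $\frac14+\frac3{2\pi}\arcsin(\rho^2)$.
\end{theorem}

A bivariate elliptical copula has Kendall's tau with $|\tau|=\frac2\pi\arcsin\rho$; see \cite{LMS03}. The first bound is thus linear in $|\tau|$.

\begin{corollary}[Comparison with Kendall's tau]
Every bivariate elliptical copula satisfies $\xi\le(1+3|\tau|)/4$. This bound cannot be lowered for any value of $\tau$.
\end{corollary}

Theorem \ref{thm:lim} might suggest that a common random scale can only increase $\xi$. This holds only asymptotically.

\begin{theorem}[The Gaussian value as an asymptotic lower bound]\label{thm:lower}
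Let $\rho\in(0,1)$. For every $d\in\N$ there is a Gaussian scale mixture with two components for which $\xi_{d,R}(\rho)<\xiG(\rho)$. However,
\[
\lim_{d\to\infty}\,\inf_R\,\xi_{d,R}(\rho)=\xiG(\rho),
\]
where the infimum extends over all radial variables.
\end{theorem}

\section{Proofs of Section \ref{sec:t}}\label{sec:proof2}

In the proofs, $N_0,N_1,\dots$ and $N'$ are independent standard normal variables with distribution function $\Phi$, and $\bN=(N_1,\dots,N_d)$. Let $W$ be centered normal and independent of $(N_1,N_2)$, and put $t=1/(1+\Var W)$. The Gaussian orthant formula, applied to $\PP(N_1<W<N_2)$, gives
\begin{equation}\label{eq:orth}
\PP\big(|W|\le\max\{|N_1|,|N_2|\}\big)=4\,\E[\Phi(W)(1-\Phi(W))]=2\Psi_\infty(t).
\end{equation}
Euler's integral \cite[15.6.1]{DLMF}, with its integration variable written as $s/(1+s)$, and the identity $c_mc_{m+1/2}=m/\pi$ give
\begin{equation}\label{eq:euler}
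\Psi_m'(t)=\frac{c_m}{\pi\sqrt t}\int_0^\infty s^{-1/2}(1+s)^{-2m}(1+st)^{m-1}\dd s .
\end{equation}
We use \eqref{eq:euler} to extend $\Psi_m$ to all $t>0$. For $m\ge1/2$ and $t\le1$ the integrand is at most $s^{-1/2}(1+s)^{-1}$. Hence $\sqrt t\,\Psi_m'(t)$ and $\Psi_m(t)$ are jointly continuous in $(m,t)\in[1/2,\infty)\times[0,1]$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:basic}}]
Put $p=\PP(Y\le Y'\mid\V,Y')$. As $Y$ has a continuous law, the denominator in \eqref{eq:xi} is $1/6$. The law of total variance gives
\begin{equation}\label{eq:ls}
\frac{1-\xi(Y,\V)}6=\E[p(1-p)]=\min_q\E\big[(\ind_{\{Y\le Y'\}}-q(\V,Y'))^2\big],
\end{equation}
where the minimum over measurable $q$ is attained only if $q(\V,Y')=p$ almost surely. For $h=0$ both sides of \eqref{eq:basic} equal $1$. For $h>0$, the variable $W=(Y'-\rho X_1)/\sqrt h$ is almost surely not an atom of the law of $Z$ given $\V$. By symmetry, $4p(1-p)=1-\PP(|Z|<|W|\mid\V,Y')^2$, and \eqref{eq:basic} follows.
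\end{proof}

The proof of Theorem \ref{thm:main} rests on a probabilistic description of $\Psi_m$.

\begin{lemma}\label{lem:Psi}
Let $m>1/2$. Let $U\ge0$, $T$ and $\widetilde T$ be independent, where $U^2\sim\beta(1/2,m-1/2)$ and $T,\widetilde T$ have density $c_m(1+x^2)^{-m-1/2}$. Then
\[
\PP\big((1-t)U^2\le t\max\{T^2,\widetilde T^2\}\big)=2\Psi_m(t),\qquad t\in[0,1].
\]
In particular, $\Psi_m(1)=1/2$, and $\Psi_m\to\Psi_\infty$ uniformly on $[0,1]$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Both sides are continuous in $t$ and vanish at $0$, so we compare derivatives on $(0,1)$. Put $\lambda^2=(1-t)/t$ and $G(x)=\PP(|T|\le x)$. The left-hand side is $1-K(\lambda)$ with $K(\lambda)=\E[G(\lambda U)^2]$. Since $U$ has density $2c_{m-1/2}(1-u^2)^{m-3/2}$ and $c_mc_{m-1/2}=(2m-1)/(2\pi)$, integration by parts gives
\begin{align*}
K'(\lambda)&=\frac{4(2m-1)}\pi\int_0^1G(\lambda u)\,\frac{u\,(1-u^2)^{m-3/2}}{(1+\lambda^2u^2)^{m+1/2}}\dd u\\
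&=-\frac{4}{\pi(1+\lambda^2)}\int_0^1G(\lambda u)\,\frac{\mathrm d}{\mathrm du}\Big(\frac{1-u^2}{1+\lambda^2u^2}\Big)^{m-1/2}\dd u
=\frac{8c_m\lambda t}{\pi}\int_0^1\frac{(1-u^2)^{m-1/2}}{(1+\lambda^2u^2)^{2m}}\dd u .
\end{align*}
The substitution $u^2=st/(1+st)$ turns the last integral into $\sqrt t/2$ times the integral in \eqref{eq:euler}. As $\mathrm d\lambda/\mathrm dt=-1/(2\lambda t^2)$, the derivative of $1-K(\lambda)$ with respect to $t$ is $2\Psi_m'(t)$.

As $m\to\infty$, the vector $\sqrt{2m}\,(U,T,\widetilde T)$ converges in law to $(|N_0|,N_1,N_2)$. By \eqref{eq:orth}, $\Psi_m\to\Psi_\infty$ pointwise. The convergence is uniform because the functions are monotone and the limit is continuous.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(i) The case $h=0$ is trivial, so let $h>0$. Write $(\X,Z)=(\bN,N_0)/\sqrt S$ and $Y'=N'/\sqrt{S'}$ with independent $S,S'\sim\chi^2_\nu$. The sum $\bar S=S+\|\bN\|^2\sim\chi_n^2$ is independent of the pair formed by $\|\bN\|^2/S$ and $\bN/\|\bN\|$. Hence it is independent of $(\X,Y')$, and
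\begin{equation}\label{eq:T}
Z=\sqrt{1+\|\X\|^2}\;T,\qquad T=N_0/\sqrt{\bar S},
\end{equation}
where $T$ is independent of $(\X,Y')$ and has the density in Lemma \ref{lem:Psi}. By Proposition \ref{prop:basic},
\begin{equation}\label{eq:V}
\xi_d(\nu,\rho)=1-\tfrac32\,\PP\big(V^2\le h\max\{T^2,\widetilde T^2\}\big),\qquad V=\frac{Y'-\rho X_1}{\sqrt{1+\|\X\|^2}},
\end{equation}
with $V,T,\widetilde T$ independent.

To identify the law of $V^2$, we use the classical device of multiplying by a gamma variable and cancelling it again. We have $\sqrt{\bar S}\,V=N'\sqrt{S/S'}-\rho N_1$. Given $(S,S')$, this is centered normal with variance $S/S'+\rho^2=B_\nu^{-1}-h$, where $B_\nu=S'/(S+S')$. Moreover, a $\chi_n^2$ variable times an independent $U^2\sim\beta(1/2,m-1/2)$ is $\chi_1^2$ distributed. Therefore
\[
\bar S\cdot V^2\overset d=\chi_n^2\cdot U^2\cdot(B_\nu^{-1}-h),
\]
with independent positive factors on each side. The characteristic function of $\log\bar S$ is $x\mapsto2^{ix}\Gamma(m+ix)/\Gamma(m)$ and has no zeros. It follows that $V^2\overset d=U^2(B_\nu^{-1}-h)$. Inserting this into \eqref{eq:V} and applying Lemma \ref{lem:Psi} with $t=hB_\nu$ proves \eqref{eq:mix}. Continuity follows from the joint continuity of $\Psi_m(t)$ and the weak continuity of $B_\nu$ in $\nu$.

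(ii) Since $n-\frac12$ is not an integer, the connection formula \cite[15.10.21]{DLMF} gives, for $u\in(0,1)$,
\[
{}_2F_1(\tfrac12,1-m;m+1;1-u)=\alpha\;{}_2F_1(\tfrac12,1-m;\tfrac32-n;u)+\alpha'u^{n-1/2}\,{}_2F_1(m+\tfrac12,n;n+\tfrac12;u),
\]
where
\[
\alpha=\frac{\Gamma(m+1)\Gamma(n-\frac12)}{\Gamma(m+\frac12)\Gamma(n)},\qquad\alpha'=\frac{\Gamma(m+1)\Gamma(\frac12-n)}{\sqrt\pi\,\Gamma(1-m)} .
\]
As in the bivariate case \cite{F26}, we integrate term by term and obtain
\[
\Psi_m(t)=\frac{2c_m^2\alpha}{m}\sqrt t\;{}_3F_2(\tfrac12,\tfrac12,1-m;\tfrac32,\tfrac32-n;t)+\frac{c_m^2\alpha'}{mn}\,t^n\,{}_3F_2(n,n,m+\tfrac12;n+\tfrac12,n+1;t).
\]
Both series converge uniformly on $[0,h]$, because $h<1$. Put $t=hB_\nu$ and take expectations, using $b_\nu(z+k)=b_\nu(z)(\nu/2+z)_k/(\nu+z)_k$ with $z=1/2$ and $z=n$. This yields the two ${}_4F_3$ series. The constants follow from
\[
\frac{2c_m^2\alpha}m=\frac{1}{\pi\,b_{n-1}(1/2)},\qquad\frac{c_m^2\alpha'}{mn}=\frac{\sin(\pi m)\,\Gamma(m+\frac12)^2\,\Gamma(\frac12-n)}{n\,\pi^{5/2}},
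\]
where the second identity uses the reflection formula.
\end{proof}

For Theorem \ref{thm:abs} we expand $\Psi_m'$ at $t=1$. The coefficients of the ${}_2F_1$ series in \eqref{eq:Psi} may change sign, but the factor $u^{-1/2}$ compensates for this.

\begin{lemma}\label{lem:pos}
Let $m>1/2$. Then $\Psi_m'(t)=\sum_{k\ge0}p_k(1-t)^k$ on $(0,1]$ with all $p_k>0$. In particular, $\Psi_m''<0$ on $(0,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Psi}, $y(w)=\Psi_m'(1-w)=\sum_kp_kw^k$ is analytic in the unit disc, $p_0=c_m^2/m>0$, and $g=\sqrt{1-w}\,y$ satisfies the hypergeometric equation
\[
w(1-w)g''+\big[m+1-(\tfrac52-m)w\big]g'-\tfrac{1-m}2\,g=0 .
\]
In terms of $y$, this reads
\[
w(1-w)y''+\big[m+1+(m-\tfrac72)w\big]y'=\Big[1+(m-\tfrac12)\frac w{1-w}\Big]y .
\]
Put $\sigma_k=\sum_{j<k}(p_j-p_k)$, so that $\sigma_0=0$. Comparing the coefficients of $w^k$ gives
\[
(k+1)(k+m+1)\,p_{k+1}=(k+1)^2p_k+(m-\tfrac12)\sigma_k .
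\]
Together with $\sigma_{k+1}=\sigma_k+(k+1)(p_k-p_{k+1})$, this implies
\[
(k+m+1)\,\sigma_{k+1}=m(k+1)p_k+(k+\tfrac32)\sigma_k .
\]
By induction, $p_k>0$ and $\sigma_k\ge0$ for all $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:abs}}]
By \eqref{eq:mix}, Lemma \ref{lem:pos} and $\Psi_m(1)=1/2$,
\[
\xi_d(\nu,\rho)=-\frac12+3\sum_{k\ge1}\frac{p_{k-1}}k\,\E\big[(1-B_\nu+\rho^2B_\nu)^k\big],\qquad\rho\in[0,1].
\]
After binomial expansion all terms of the sum are nonnegative, so they may be collected by powers of $\rho^2$. This gives $\kappa_j>0$ for $j\ge1$. Further, $\kappa_0=\xi_d(\nu,0)>0$, since $Z$ and $\X$ are dependent by \eqref{eq:T}. Finally, $\sum_j\kappa_j=\xi_d(\nu,1)=1$.
\end{proof}

To prove Theorem \ref{thm:nu}, we express both effects of $\nu$ through the same difference operator,
\[
\Delta_yg(t)=g(t)-(1+y^{-1})\,g(yt)+y^{-1}g(y^2t),\qquad t,y>0 .
\]
For $y\ne1$, this is a positive multiple of the second divided difference of $g$ at $t,yt,y^2t$. We also use Gauss's formula for the digamma function $\psi$ \cite[5.9.16]{DLMF},
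\begin{equation}\label{eq:digamma}
\psi(b)-\psi(a)=\int_0^1\frac{v^{a-1}-v^{b-1}}{1-v}\dd v,\qquad a,b>0 .
\end{equation}

\begin{lemma}\label{lem:dnu}
If $u\mapsto g(u^2)$ belongs to $C^1[0,1]$, then
\[
\partial_\nu\,\E[g(B_\nu)]=-\int_0^1\frac{v^\nu}{1-v^2}\,\E[\Delta_vg(B_\nu)]\dd v .
\]
\end{lemma}

\begin{proof}
For $z\ge0$, formula \eqref{eq:digamma} gives
\begin{align*}
\partial_\nu\log b_\nu(z)&=\tfrac12\big[\psi(\tfrac\nu2+z)-\psi(\tfrac\nu2)\big]-\big[\psi(\nu+z)-\psi(\nu)\big]\\
&=\int_0^1\frac{v^{\nu-1}\big[1-v^{2z}-(1+v)(1-v^z)\big]}{1-v^2}\dd v
=-\int_0^1\frac{v^{\nu}\big[1-(1+v^{-1})v^z+v^{2z-1}\big]}{1-v^2}\dd v .
\end{align*}
This is the claim for $g(t)=t^z$. Hence it holds whenever $\tilde g(u)=g(u^2)$ is a polynomial. The left-hand side is the expectation of $g(B_\nu)$ times the integrable score of the beta density. On the right-hand side, $|\Delta_vg|\le\|\tilde g'\|_\infty(1-v)/\sqrt v$ on $[0,1]$. Both sides are thus continuous in $\tilde g\in C^1[0,1]$, and polynomials are dense in this space.
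\end{proof}

\begin{lemma}\label{lem:dm}
For $m>1$ and $t>0$,
\[
\tfrac12\,\partial_m\Psi_m(t)\ge\int_0^1\frac{v^{2m-1}}{1-v^2}\,\Delta_{1/v}\Psi_m(t)\dd v .
\]
\end{lemma}

\begin{proof}
We first note that, for $w>0$,
\begin{align}
\int_0^1\Big[\Big(\frac{v+w}{1+w}\Big)^{m-1}-v^{m-1}\Big]\frac{\mathrm dv}{1-v}&=\log(1+w)-\int_0^{w/(1+w)}\frac{x^{m-1}}{1-x}\dd x\le\log(1+w),\label{eq:I}\\
\int_0^1\Big[\Big(\frac{1+w}{1+wv}\Big)^{2m}-1\Big]\frac{v^{2m-1}}{1-v}\dd v&=\log(1+w).\label{eq:II}
\end{align}
To see this, integrate up to $1-\varepsilon$. In the first term, substitute $x=(v+w)/(1+w)$ for \eqref{eq:I} and $x=v(1+w)/(1+wv)$ for \eqref{eq:II}. The two terms then have the same integrand. The new upper limit is $1-\varepsilon/(1+w)+o(\varepsilon)$, which produces $\log(1+w)$ as $\varepsilon\to0$.

By \eqref{eq:euler},
\begin{equation}\label{eq:conv}
\Psi_m(t)=\int_0^\infty P_m(st)\,(1+s)^{-2m}\,\frac{\mathrm ds}s,\qquad P_m(w)=\frac{c_m}\pi\int_0^wu^{-1/2}(1+u)^{m-1}\dd u .
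\end{equation}
For nondecreasing $g$ and $b>0$, put
\[
L_bg(t)=\int_0^1\frac{v^{b-1}}{1-v}\,\big(g(t/v)-g(t)\big)\dd v .
\]
All integrands below are nonnegative, so the order of integration may be changed. By \eqref{eq:digamma} and \eqref{eq:I},
\begin{align*}
L_{m+1/2}P_m(w)&=\int_0^wP_m'(u)\int_0^1\Big[\Big(\frac{v+u}{1+u}\Big)^{m-1}-v^{m-1/2}\Big]\frac{\mathrm dv}{1-v}\dd u\\
&\le\int_0^wP_m'(u)\big[\log(1+u)+\psi(m+\tfrac12)-\psi(m)\big]\dd u=\partial_mP_m(w).
\end{align*}
Hence
\[
L_{m+1/2}\Psi_m(t)\le\int_0^\infty(\partial_mP_m)(st)\,(1+s)^{-2m}\,\frac{\mathrm ds}s<\infty .
\]
Next, $\Psi_m(t/v)=\int_0^\infty P_m(st)(1+sv)^{-2m}\,\mathrm ds/s$, so \eqref{eq:II} gives
\[
L_{2m}\Psi_m(t)=\int_0^\infty P_m(st)\,(1+s)^{-2m}\log(1+s)\,\frac{\mathrm ds}s<\infty .
\]
Differentiating \eqref{eq:conv} under the integral sign now shows that $\partial_m\Psi_m\ge L_{m+1/2}\Psi_m-2L_{2m}\Psi_m$. After replacing $v$ by $v^2$ in $L_{m+1/2}$, this difference becomes
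\[
\int_0^1\frac{2v^{2m-1}}{1-v^2}\Big[v\big(\Psi_m(t/v^2)-\Psi_m(t)\big)-(1+v)\big(\Psi_m(t/v)-\Psi_m(t)\big)\Big]\dd v .
\]
The bracket equals $\Delta_{1/v}\Psi_m(t)$.
\end{proof}

\begin{lemma}\label{lem:comp}
For $m>1$, $t>0$ and $v\in(0,1)$,
\[
\Delta_v\Psi_m(t)<t^2\Psi_m''(t)\,(1-v)\,|\log v|<v\,\Delta_{1/v}\Psi_m(t).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:euler}, $x\mapsto\Psi_m'(e^x)$ is a positive mixture of the strictly convex functions
\[
x\mapsto\exp\big(-x/2+(m-1)\log(1+se^x)\big).
\]
Its derivative is therefore strictly increasing, that is, $u\mapsto u\Psi_m''(u)$ is strictly increasing on $(0,\infty)$. For fixed $t$, the function $r(u)=\Psi_m(u)-t\Psi_m''(t)\,u\log u$ is thus strictly concave on $(0,t]$ and strictly convex on $[t,\infty)$. Hence $\Delta_vr(t)<0<\Delta_{1/v}r(t)$. The claim follows because $\Delta_y$ maps $u\log u$ to $u(y-1)\log y$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nu}}]
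Let $d\ge2$, so that $m>1$, and put $\Theta(m,\nu)=\E[\Psi_m(hB_\nu)]$. By \eqref{eq:euler} and dominated convergence, $\partial_m\Psi_m(t)$ is continuous on $(1,\infty)\times[0,1]$, and so $\Theta$ is continuously differentiable. The same formula gives $|t\Psi_m''(t)|\le m\Psi_m'(t)$, so $t^2\Psi_m''(t)$ is bounded on $(0,1]$. Define
\[
M=-\E\big[(hB_\nu)^2\,\Psi_m''(hB_\nu)\big],\qquad J(b)=\int_0^1\frac{v^b\,|\log v|}{1+v}\dd v .
\]
Then $0<M<\infty$ by Lemma \ref{lem:pos}, and $J$ is decreasing. Lemma \ref{lem:dnu} applies to $g(t)=\Psi_m(ht)$, since $\sqrt t\,\Psi_m'(t)$ is continuous on $[0,1]$. Together with Lemma \ref{lem:comp} it gives $\partial_\nu\Theta>MJ(\nu)$. Lemmas \ref{lem:dm} and \ref{lem:comp} give $\frac12\partial_m\Theta\ge-MJ(2m-2)$. Therefore
\[
-\tfrac13\,\partial_\nu\,\xi_d(\nu,\rho)=\partial_\nu\Theta+\tfrac12\partial_m\Theta>M\,\big[J(\nu)-J(\nu+d-2)\big]\ge0 .
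\]

For the monotonicity in $d\ge1$, consider model \eqref{eq:can} with $d+1$ predictors. Deleting $X_{d+1}$ leaves the model with $d$ predictors and the same $(\nu,\rho)$. By \eqref{eq:T}, $\PP(Y\le y\mid\X=\mathbf x)$ is strictly monotone in $|x_{d+1}|$ whenever $y\ne\rho x_1$. So the minimizer in \eqref{eq:ls} is not almost surely equal to a function of $(X_1,\dots,X_d,Y')$. This proves $\xi_{d+1}(\nu,\rho)>\xi_d(\nu,\rho)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lim}}]
We have $\E[B_\nu]=1/2$ and $\Var B_\nu=1/(4\nu+4)$. Hence $B_\nu$ converges in law to $1/2$ as $\nu\to\infty$, and to the uniform distribution on $\{0,1\}$ as $\nu\to0$. Moreover, $\Psi_m$ converges uniformly to $\Psi_\infty$ as $m\to\infty$ and to $\Psi_{d/2}$ as $m\downarrow d/2$. The three limits now follow from \eqref{eq:mix} and $1-3\Psi_\infty(h/2)=\xiG(\rho)$. The last assertion follows from continuity and Theorem \ref{thm:nu}.
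\end{proof}

\section{Proofs of Section \ref{sec:ell}}\label{sec:proof3}

We write $\rho=\cos\theta$ with $\theta\in[0,\pi/2]$ and use the kernels
\[
k_a(u)=(a-u)^{-1/2}\ \text{ for }u<a,\qquad k_a(u)=0\ \text{ for }u\ge a .
\]
A coordinate of a uniform point on the circle of radius $\sqrt a$ has the arcsine density $k_a(x^2)/\pi$. For $d=1$, the proof of Theorem \ref{thm:ellmon} has two ingredients. The first shows that certain conditional probabilities of the radius are limits of positive mixtures of these kernels. It uses a standard technique of potential theory, the approximation of excessive functions by potentials \cite[Chapter II]{BG68}.

\begin{lemma}\label{lem:exc}
Let $a>0$. Let $\mu^-$ be a finite measure on $(0,a]$ and $\mu^+$ a nonzero finite measure on $[a,\infty)$. On $[0,a)$, put $f^\pm=\int k_b\dd\mu^\pm(b)$ and $H=f^-/(f^-+f^+)$, with $H=1$ where $f^-=\infty$. Then there are measurable functions $g_\varepsilon\ge0$ such that the functions $H_\varepsilon=\int_0^ag_\varepsilon(b)\,k_b\dd b$ are bounded by $1$ and converge to $H$ pointwise on $[0,a)$ as $\varepsilon\to0$.
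\end{lemma}

\begin{proof}
Let $\eta_t(x)=\frac{t}{2\sqrt\pi}\,x^{-3/2}e^{-t^2/(4x)}\ind_{\{x>0\}}$ be the one-sided stable densities of index $1/2$. They satisfy $\eta_s*\eta_t=\eta_{s+t}$ and $\sqrt\pi\int_0^\infty\eta_s(b-u)\dd s=k_b(u)$. Put $\mathcal P_tg(u)=\int_0^\infty g(u+x)\eta_t(x)\dd x$. Then
\[
\mathcal P_tk_b(u)=\sqrt\pi\int_t^\infty\eta_s(b-u)\dd s\le k_b(u).
\]
Extend $f^-$ and $H$ by $0$ to $[a,\infty)$. Integration with respect to $\mu^-$ gives $\mathcal P_tf^-\le f^-$.

On $[0,a)$ the function $f^+$ is finite, positive, continuous and nondecreasing. We have $H=\phi(f^-/f^+)$ with the increasing concave function $\phi(x)=x/(1+x)$. For $u<a$ and $x>0$ it follows that $H(u+x)\le\phi(f^-(u+x)/f^+(u))$. By Jensen's inequality,
\[
\mathcal P_tH(u)\le\phi\big(\mathcal P_tf^-(u)/f^+(u)\big)\le H(u).
\]
By Fatou's lemma, $f^-$ and hence $H$ are lower semicontinuous on $[0,a)$. Together with the last inequality, this shows that $\mathcal P_tH(u)\to H(u)$ as $t\to0$.

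Put $g_\varepsilon=(H-\mathcal P_\varepsilon H)/(\varepsilon\sqrt\pi)\ge0$, which vanishes on $[a,\infty)$. The integral $\int_0^\infty\mathcal P_tH(u)\dd t=\pi^{-1/2}\int_0^aH(b)k_b(u)\dd b$ is finite, and so
\[
H_\varepsilon(u)=\frac1\varepsilon\int_0^\infty\big(\mathcal P_tH(u)-\mathcal P_{t+\varepsilon}H(u)\big)\dd t=\frac1\varepsilon\int_0^\varepsilon\mathcal P_tH(u)\dd t .
\]
This is at most $1$ and converges to $H(u)$.
\end{proof}

The second ingredient is the monotonicity for a single kernel. Let $\Lambda$ be the distribution function of the arcsine law on $[-1,1]$. For $\kappa>0$ and $|\alpha|<\pi/2$, put
\begin{equation}\label{eq:D}
D_\kappa(\alpha,\theta)=\Lambda\Big(\frac{\sin(\alpha+\theta)}\kappa\Big)-\Lambda\Big(\frac{\sin(\alpha-\theta)}\kappa\Big)=\int_0^\theta\big[w_\kappa(\vartheta+\alpha)+w_\kappa(\vartheta-\alpha)\big]\dd\vartheta,
\end{equation}
where $w_\kappa(\beta)=k_{\kappa^2}(\sin^2\beta)\cos(\beta)/\pi$.

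\begin{lemma}\label{lem:circ}
For $b,\kappa\in(0,1)$, the function $\theta\mapsto\int_{-\pi/2}^{\pi/2}k_b(\sin^2\alpha)\,D_\kappa(\alpha,\theta)\dd\alpha$ is nondecreasing on $[0,\pi/2]$.
\end{lemma}

\begin{proof}
Write $b=\sin^2\varphi$ and $\kappa=\sin\chi$ with $\varphi,\chi\in(0,\pi/2)$. By \eqref{eq:D}, Fubini's theorem and symmetry in $\alpha$, the function is an indefinite integral of $\frac2\pi I(\theta)$, where
\[
I(\theta)=\int_{\theta-\varphi}^{\theta+\varphi}\omega(\beta)\cos\beta\dd\beta,\qquad\omega(\beta)=k_b\big(\sin^2(\theta-\beta)\big)\,k_{\kappa^2}(\sin^2\beta).
\]
We show that $I(\theta)\ge0$ for $\theta\in(0,\pi/2)$. The integrand can be negative only for $\beta>\pi-\chi$, so we may assume that $\theta+\varphi>\pi-\chi$. Then $\beta_0=\pi-\theta-\varphi$ satisfies $|\theta-\varphi|<\beta_0<\chi$, and we have four points
\[
e_1=\theta-\varphi\ <\ e_2=\chi\ <\ e_3=\pi-\chi\ <\ e_4=\theta+\varphi .
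\]
The function $\omega$ vanishes on $[e_2,e_3]$ and equals $\prod_{l=1}^4|\sin(\beta-e_l)|^{-1/2}$ on $(e_1,e_2)\cup(e_3,e_4)$. We claim that
\begin{equation}\label{eq:period}
\int_{e_1}^{e_2}\omega(\beta)\dd\beta=\int_{e_3}^{e_4}\omega(\beta)\dd\beta .
\end{equation}
This is a classical identity for complete elliptic integrals. Indeed, with $x=\tan(\beta-\theta)$ and $x_l=\tan(e_l-\theta)$, the measure $\omega(\beta)\dd\beta$ becomes a constant multiple of $\prod_l|x-x_l|^{-1/2}\dd x$ on both intervals. The function $\prod_l(z-x_l)^{-1/2}$, with principal branches, is holomorphic in the upper half-plane, is $O(|z|^{-2})$ at infinity, and has integrable singularities on $\R$. By Cauchy's theorem its integral over $\R$ vanishes. Its boundary values have phase $i$ on $(x_1,x_2)$ and $-i$ on $(x_3,x_4)$, and they are real elsewhere. Taking imaginary parts gives \eqref{eq:period}.

The reflection $\beta\mapsto\pi-\beta$ maps $(e_3,e_4)$ onto $(\beta_0,\chi)$. For $\beta\in(\beta_0,\chi)$ we have $\sin^2(\theta-\beta)\le\sin^2(\theta+\beta)<b$, so $\omega(\beta)-\omega(\pi-\beta)\le0$, and also $\cos\beta\le\cos\beta_0$. For $\beta\in(e_1,\beta_0)$ we have $\cos\beta\ge\cos\beta_0$. Hence
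\begin{align*}
I(\theta)&=\int_{e_1}^{\beta_0}\omega(\beta)\cos\beta\dd\beta+\int_{\beta_0}^{\chi}\big(\omega(\beta)-\omega(\pi-\beta)\big)\cos\beta\dd\beta\\
&\ge\cos\beta_0\,\Big(\int_{e_1}^{e_2}\omega(\beta)\dd\beta-\int_{e_3}^{e_4}\omega(\beta)\dd\beta\Big)=0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ellmon}}]
Let $F$ be the distribution function of $X_1$. It is also that of $Y$, for every $\theta$. With $\widetilde Z$ as in Proposition \ref{prop:basic} for $\V=\X$, put
\[
\mathcal H=\PP(|\widetilde Z|<|Z|\mid\X,Z)+\tfrac12\,\PP(|\widetilde Z|=|Z|\mid\X,Z).
\]
This variable is almost surely positive and does not depend on $\theta$. Since $Z$ and $\widetilde Z$ are exchangeable given $\X$, \eqref{eq:basic} becomes
\begin{equation}\label{eq:H}
1-\xi_{d,R}(\cos\theta)=3\,\E\Big[\mathcal H\,\big(F(X_1\cos\theta+|Z|\sin\theta)-F(X_1\cos\theta-|Z|\sin\theta)\big)\Big].
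\end{equation}
We have to show that the right-hand side is strictly increasing in $\theta$.

\emph{The case $d\ge2$.} The vector $(X_1,X_2,Z)$ is spherical in $\R^3$, so $F$ is a mixture of uniform distributions on centered intervals. Its density is even, nonincreasing on $(0,\infty)$, and positive on $(-\bar r,\bar r)$, where $\bar r\le\infty$ is the essential supremum of $\|(X_1,X_2,Z)\|$. The difference in \eqref{eq:H} is the $F$-mass of a subinterval of $[-\bar r,\bar r]$ with center $X_1\cos\theta$ and half-length $|Z|\sin\theta$. When $\theta$ is increased, first move the center towards $0$, which does not decrease the mass. Then enlarge the half-length, which increases the mass strictly, as $Z\ne0$ almost surely.

\emph{The case $d=1$.} Let $\mu$ be the law of $A=X_1^2+Z^2$. Then $F(y)=\int\Lambda(y/\sqrt{a'})\dd\mu(a')$, and the law of $A$ given $X_1=x$ is proportional to $k_b(x^2)\dd\mu(b)$. For $a>0$, split $\mu$ into a part $\mu^-$ on $(0,a]$ and a part $\mu^+$ on $[a,\infty)$, giving each half of a possible atom at $a$. For $\mu$-almost every $a$ both parts are nonzero. Let $H^a$ be the associated function from Lemma \ref{lem:exc}. Then $\mathcal H=H^A(X_1^2)$ almost surely. Given $A=a$, we have $(X_1,|Z|)=\sqrt a\,(\sin\alpha,\cos\alpha)$ with $\alpha$ uniform on $(-\pi/2,\pi/2)$. Thus \eqref{eq:H} equals
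\[
\frac3\pi\iint\Big[\int_{-\pi/2}^{\pi/2}H^a(a\sin^2\alpha)\,D_\kappa(\alpha,\theta)\dd\alpha\Big]\dd\mu(a)\dd\mu(a'),\qquad\kappa=\sqrt{a'/a}.
\]

Let $\kappa<1$. By Lemma \ref{lem:exc}, $H^a(a\sin^2\alpha)$ is a bounded pointwise limit of positive mixtures of the functions $k_b(\sin^2\alpha)$, $b\in(0,1)$. By Lemma \ref{lem:circ} and dominated convergence, the bracket is nondecreasing in $\theta$.

Let $\kappa\ge1$. Then $\pi w_\kappa(\beta)=\cos\beta/\sqrt{\kappa^2-1+\cos^2\beta}$ is an odd nondecreasing function of $\cos\beta$. Since $\cos(\vartheta+\alpha)+\cos(\vartheta-\alpha)=2\cos\vartheta\cos\alpha\ge0$, the integrand in \eqref{eq:D} is nonnegative. It is positive if $\vartheta+|\alpha|<\pi/2$. As $\mu^-\neq0$, the function $H^a$ is positive near $0$. Hence the bracket is strictly increasing in $\theta$.

The set $\{a'\ge a\}$ has $\mu\otimes\mu$-measure at least $1/2$, so \eqref{eq:H} is strictly increasing.
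\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The case $\rho=1$ is trivial, so let $\theta>0$. The two asserted suprema equal $1-\frac{3\theta}{2\pi}$ and $1-\frac32\Psi_\infty(h)$.

\emph{The bound for elliptical copulas.} Put $Q(x,y)=(x^2-2\rho xy+y^2)/h=x^2+(y-\rho x)^2/h$. By \eqref{eq:basic}, we have $1-\xi_{d,R}(\rho)\ge\frac32p_*$, where
\[
p_*=\PP\big(|Y'-\rho X_1|\le\sqrt h\,|Z|\big)=\PP\big(Q(X_1,Y')\le X_1^2+Z^2\big).
\]
Let $\mathbf P,\mathbf P'$ be independent copies of $(X_1,Z)$, and let $\mathbf e_\gamma=(\cos\gamma,\sin\gamma)$. Define
\[
q(\gamma)=Q\big(\langle\mathbf P,\mathbf e_\gamma\rangle,\langle\mathbf P',\mathbf e_{\gamma+\theta}\rangle\big),\qquad\gamma\in\R/\pi\mathbb Z .
\]
By rotation invariance and the symmetry of $Q$, both $\{q(\gamma)\le\|\mathbf P\|^2\}$ and $\{q(\gamma)\le\|\mathbf P'\|^2\}$ have probability $p_*$ for each $\gamma$.

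Now fix $\mathbf P,\mathbf P'$ and choose $\gamma_1$ with $\mathbf e_{\gamma_1}\perp\mathbf P-\mathbf P'$. Since $Q(\langle\mathbf v,\mathbf e_\gamma\rangle,\langle\mathbf v,\mathbf e_{\gamma+\theta}\rangle)=\|\mathbf v\|^2$ for all $\mathbf v$ and $\gamma$, we have
\[
q(\gamma_1)=\|\mathbf P'\|^2,\qquad q(\gamma_1-\theta)=\|\mathbf P\|^2 .
\]
As a quadratic form in $\mathbf e_\gamma$, the function $q$ can be written as $q_0-q_1\cos(2(\gamma-\gamma_0))$ with $q_1\ge0$. It is therefore a nondecreasing function of the distance $\delta(\gamma,\gamma_0)$ on $\R/\pi\mathbb Z$. The lengths of the sets $\{\gamma:q(\gamma)\le\|\mathbf P'\|^2\}$ and $\{\gamma:q(\gamma)\le\|\mathbf P\|^2\}$ thus add up to at least
\[
2\delta(\gamma_1,\gamma_0)+2\delta(\gamma_1-\theta,\gamma_0)\ge2\theta .
\]
Taking expectations gives $2\pi p_*\ge2\theta$, which proves the bound.

\emph{The bound for Gaussian scale mixtures.} Let $(\X,Z)=C\,(\bN,N_0)$ and $Y'=C'N'$, where $C,C'$ are independent copies of the scale factor. The variable $B=C^2/(C^2+C'^2)$ has mean $1/2$. Given $(C,C')$, the variable $W=(Y'-\rho X_1)/(C\sqrt h)$ is centered normal with $1/(1+\Var W)=hB$. By \eqref{eq:ls} and \eqref{eq:orth}, and since $\Psi_\infty$ is concave on $[0,1]$ with $\Psi_\infty(0)=0$,
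\[
1-\xi(Y,\X)\ge1-\xi(Y,(\X,C))=3\,\E[\Psi_\infty(hB)]\ge3\,\E[B]\,\Psi_\infty(h)=\tfrac32\Psi_\infty(h).
\]

\emph{Sharpness.} Let $(\X,Z)=C\,\mathbf E$, where $\mathbf E=\mathbf U$ for the first bound and $\mathbf E=(\bN,N_0)$ for the second. Let $C$ be uniform on $\{L,L^2,\dots,L^k\}$, and let $C'$ be the scale factor of $Y'$. Denote by $\widehat C$ the element of this set closest to $\|\X\|$ on a logarithmic scale. The variable $\|\X\|/C$ is positive and its law does not depend on $L$. Hence $\PP(\widehat C\ne C)\to0$ as $L\to\infty$. Take the minimizer in \eqref{eq:ls} for $\V=(\X,C)$ and replace $C$ by $\widehat C$. This gives
\[
1-\xi(Y,\X)\le1-\xi(Y,(\X,C))+6\,\PP(\widehat C\ne C).
\]
We evaluate the right-hand side by \eqref{eq:basic} and let $L\to\infty$. Given $C'>C$, the probability in \eqref{eq:basic} tends to $0$. Given $C'<C$, it tends to $\PP(\rho|X_1|\le\sqrt h\max\{|Z|,|\widetilde Z|\})$, which does not depend on the scale. For $\mathbf E=\mathbf U$ we have $|\widetilde Z|=|Z|$, and this probability is $2\theta/\pi$. In the Gaussian case it is $2\Psi_\infty(h)$ by \eqref{eq:orth}. Since $\PP(C'=C)=1/k$ and $\PP(C'<C)\le1/2$, the upper limit of $1-\xi(Y,\X)$ is at most $\frac32(\frac1k+\frac\theta\pi)$ and $\frac32(\frac1k+\Psi_\infty(h))$, respectively. Letting $k\to\infty$ completes the proof.
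\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
\emph{Fixed dimension.} Let $(\X,Z)$ be a Gaussian scale mixture whose scale is $s_0=1$ with probability $1-\varepsilon$ and $s_1=s$ with probability $\varepsilon$. For $j\in\{0,1\}$, let $f_j$ be the density of $s_j\bN$. Put
\[
f_\varepsilon=(1-\varepsilon)f_0+\varepsilon f_1,\qquad\pi_\varepsilon=\frac{\varepsilon f_1}{f_\varepsilon},\qquad G_j(\mathbf x,y)=\Phi\Big(\frac{y-\rho x_1}{s_j\sqrt h}\Big)-\frac12 .
\]
Then $\PP(Y\le y\mid\X=\mathbf x)-\frac12$ equals $G=G_0+\pi_\varepsilon(G_1-G_0)$. By \eqref{eq:ls}, $\xi(Y,\X)=6K(\varepsilon)-\frac12$ with $K(\varepsilon)=\E[G(\X,Y')^2]$. We have
\[
f_\varepsilon G^2=(1-\varepsilon)f_0G_0^2+\varepsilon f_1(2G_0G_1-G_0^2)+\varepsilon f_1\pi_\varepsilon(G_1-G_0)^2 .
\]
Since $\pi_\varepsilon\to0$ boundedly as $\varepsilon\to0$, the last term contributes $o(\varepsilon)$. Let $\E_{jl}$ denote expectation for $\X=s_j\bN$ and $Y'=s_lN'$. Taking into account that the law of $Y'$ is also a mixture, we get
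\[
K'(0+)=\E_{10}[2G_0G_1-G_0^2]+\E_{01}[G_0^2]-2K(0),\qquad2K(0)=\frac1\pi\arcsin\frac{1+\rho^2}2 .
\]
Let $s\to\infty$. Since $\rho>0$, both $\E_{10}[G_0^2]$ and $\E_{01}[G_0^2]$ tend to $1/4$, while
\[
\E_{10}[2G_0G_1]\to\E\big|\Phi(\rho N_1/\sqrt h)-\tfrac12\big|=\frac1\pi\arcsin\rho .
\]
As $\rho<(1+\rho^2)/2$, we have $K'(0+)<0$ for large $s$. For such $s$ and small $\varepsilon$, it follows that $\xi(Y,\X)<\xiG(\rho)$.

\emph{Growing dimension.} It remains to show that $\xi_{d,R}(\rho)\ge\xiG(\rho)-o(1)$ uniformly in $R$. Write
\[
(\X,Z)=R\,\frac{(\bN,N_0)}{\|(\bN,N_0)\|},\qquad Y'=R'\,\frac{N'}{\|(\bN',N')\|},
\]
where $R'$ and $\bN'$ are independent copies of $R$ and $\bN$. Choosing $q(\mathbf x,y)=\Phi\big(\sqrt d\,(y-\rho x_1)/(\sqrt h\,\|\mathbf x\|)\big)$ in \eqref{eq:ls} gives $1-\xi_{d,R}(\rho)\le6\,\E[\ell_d(R'/R)]$, where
\[
\ell_d(t)=\E\Big[\Big(\ind_{\{N_0\le W_d\}}-\Phi\Big(\frac{\sqrt d\,W_d}{\|\bN\|}\Big)\Big)^2\Big],\qquad W_d=\frac1{\sqrt h}\Big(t\,\frac{\|(\bN,N_0)\|}{\|(\bN',N')\|}\,N'-\rho N_1\Big).
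\]
The function $\ell_d$ does not depend on the law of $R$. Suppose that $t_d\to t\in[0,\infty]$ along a subsequence. The law of large numbers, dominated convergence and \eqref{eq:orth} give $\ell_d(t_d)\to\frac12\Psi_\infty(h/(1+t^2))$, which is $0$ for $t=\infty$. Since $[0,\infty]$ is compact and this limit is continuous in $t$, the convergence of $\ell_d$ is uniform. The variable $B=R^2/(R^2+R'^2)$ has mean $1/2$, so Jensen's inequality yields
\[
1-\xi_{d,R}(\rho)\le3\,\E[\Psi_\infty(hB)]+o(1)\le3\Psi_\infty(h/2)+o(1)=1-\xiG(\rho)+o(1),
\]
uniformly in $R$.
\end{proof}

\end{document}
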